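# A Necessary and Sufficient Condition for Convergence of Adam and RMSProp

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Shen, Jie, Zhang and Liu gave a sufficient condition on the base learning rate $\alpha_t$ and the second-moment parameter $\theta_t$ under which Adam and RMSProp converge on non-convex stochastic problems. We determine exactly how far it can be relaxed. For every non-decreasing $\theta_t$ and every regularly decaying $\alpha_t$, their Generic Adam converges if and only if $\theta_t\to1$ and one explicit ratio of the parameters tends to zero. The second requirement reflects a cause of divergence that persists without noise. For $\alpha_t=1/\sqrt t$ and an explicit $\theta_t\uparrow1$, we construct a smooth, Lipschitz, lower-bounded function of two variables on which full-batch Adam has gradient norm at least one at every iteration. The exponent $1/2$ is critical: for $\alpha_t=t^{-s}$ with $0<s<1$, such an example exists if and only if $s\ge1/2$. We also show that moving $\theta_t$ closer to one can destroy convergence.

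## 1. Introduction

We consider the smooth, possibly non-convex problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi\big[\tilde f(x,\xi)\big],$$

accessed through unbiased stochastic gradients. Adam [2] and RMSProp [3] divide each coordinate of the update by the square root of an average of past squared gradients. Zou et al. [1] studied both methods under the name Generic Adam, with base learning rate $\alpha_t$, momentum parameter $\beta_t$ and second-moment parameter $\theta_t$. Their sufficient condition **(SC)** has four parts:

1. $\beta_t\le\beta<1$;
2. $\theta_t\in(0,1)$ is non-decreasing;
3. $\alpha_t/\sqrt{1-\theta_t}$ is within a constant factor of a non-increasing sequence;
4. $\sum_{t\le T}\alpha_t\sqrt{1-\theta_t}=o(T\alpha_T)$.

Part 4 forces $\theta_t\to1$. Part 3 limits how quickly this may happen. A longer memory is the usual remedy for the divergence of Adam, so part 3 may look like an artifact of the proof. The related work falls into four groups, none of which decides this question.

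**(E1) Divergence with a short memory.** Reddi et al. [4] showed that constant $\theta_t$ can bias the update enough to reverse its direction. Zhang et al. [5] identified divergent and convergent regions of constant parameters for finite sums. In these examples $\theta_t$ stays away from one.

**(E2) Divergence with a non-vanishing learning rate.** Toint [6] constructed a noiseless counterexample for constant $\alpha_t$, and noted that it does not apply when $\alpha_t\to0$. Dereich et al. [7] proved stochastic non-convergence for non-vanishing learning rates.

**(E3) Weaker conditions with a stabilizer.** He et al. [8] come closest to our question. They replace (SC) by the requirement that $\sum_{t\le T}\alpha_t(1-\theta_t)$ and $\sum_{t\le T}\alpha_t^2$ be $o(T\alpha_T)$. They assume almost surely bounded stochastic gradients and add a fixed positive constant under the square root. Their bounds blow up as that constant vanishes. Generic Adam has no such constant.

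**(E4) Rates for particular parameters.** Défossez et al. [9] and Dereich and Jentzen [10] give upper bounds with constant second-moment parameter. Kim [11] shows that a long memory can slow convergence. Jin et al. [12] give upper and lower bounds for $\theta_t=1-1/T$.

We characterize the convergent schedules. To our knowledge, this is the first such characterization for Generic Adam. Our contributions are three-fold:

1. For regularly decaying $\alpha_t$, we replace parts 3 and 4 of (SC) by a necessary and sufficient condition **(NSC)**. Necessity holds already in dimension three, for every admissible momentum schedule.
2. We give a noiseless counterexample with $\alpha_t=\eta/t^s$, $1/2\le s<1$, that satisfies parts 1, 2 and 4 of (SC). No iterate is close to stationary.
3. We prove that no such example exists for $0<s<1/2$, even with noise.

## 2. Generic Adam

Operations on vectors are coordinate-wise. We write

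$$\delta_t=1-\theta_t,\qquad A_T=\sum_{t\le T}\alpha_t,\qquad \log_+u=\max\{0,\log u\}.$$

> **Algorithm 1 (Generic Adam [1]).** Fix $\epsilon>0$ and $x_1$. Set $m_0=0$ and $v_0=(\epsilon,\dots,\epsilon)$. For $t=1,2,\dots$, obtain a stochastic gradient $g_t$ and set
> $$v_t=\theta_tv_{t-1}+\delta_tg_t^2,\qquad m_t=\beta_tm_{t-1}+(1-\beta_t)g_t,\qquad x_{t+1}=x_t-\alpha_t\frac{m_t}{\sqrt{v_t}}.$$

RMSProp is the case $\beta_t=0$.

### 2.1 Weighted AdaGrad Perspective

As observed in [1], Algorithm 1 is a weighted AdaGrad with total weight

$$W_t=\prod_{i\le t}\theta_i^{-1}.$$

Indeed, $V_t=W_tv_t$ satisfies $V_t=V_{t-1}+\delta_tW_tg_t^2$. In particular $v_t\ge\epsilon/W_t$, with equality in a coordinate whose gradients have all been zero. Thus $W_t$ measures how small the denominator can become.

## 3. Main Results

Let $\mathbb E_t$ denote expectation given the past before $g_t$ is drawn. We use the assumptions of [1], in the conditional form used in its proofs:

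- **(A1)** $f(x_1)-\inf f\le F$.
- **(A2)** $\nabla f$ is $L$-Lipschitz.
- **(A3)** $\mathbb E_tg_t=\nabla f(x_t)$.
- **(A4)** $\mathbb E_t\|g_t\|^2\le G^2$, and $\|\nabla f\|\le G$ everywhere.

The second half of (A4) is automatic when an unbiased estimate with this second-moment bound is available at every point. Throughout, the parameters are deterministic and satisfy:

- **(P1)** $0\le\beta_t\le\beta<1$.
- **(P2)** $\theta_t\in(0,1)$ is non-decreasing.
- **(P3)** $\alpha_t>0$ is non-increasing, and $A_T\le KT\alpha_T$ for some constant $K$ and all $T$.

The first two are parts 1 and 2 of (SC). The third is what we mean by regular decay. It covers $\alpha_t=\eta/t^s$ for all $0\le s<1$, and under it part 4 of (SC) is equivalent to $\theta_t\to1$.

Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the run. Define

$$\mathcal R_T=\sup\ \mathbb E\|\nabla f(x_\tau)\|,$$

where the supremum is over all instances on $\mathbb R^d$ satisfying (A1)–(A4). We call Generic Adam *convergent* if $\mathcal R_T\to0$ for all $d,F,L,G$. This is the guarantee that (SC) provides. Since $\nabla f$ is bounded, the $4/3$-moment used in [1] gives the same notion.

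**Theorem 1 (Necessary and Sufficient Condition, NSC).** *Under (P1)–(P3), Generic Adam is convergent if and only if both of the following hold:*

- **(N1)** $\theta_t\to1$;
- **(N2)** *for every $\lambda>0$,*
$$\frac{\alpha_t\,\log_+(\lambda\alpha_tW_t)}{t\,(1-\theta_t)}\longrightarrow0.$$

*If either fails, then $\limsup_T\mathcal R_T>0$ for $d=3$ and some $F,L,G$. This remains true when the stochastic gradients are required to have the form $g(x_t,\xi_t)$ with i.i.d. $\xi_t$.*

The hard instance in Theorem 1 may depend on $T$. The next theorem gives one fixed noiseless instance that is hard at all times. Let $N(t)$ be the least number of the form $2^{2^k}$, $k\ge0$, that is at least $t$. Set

$$\theta_t=1-\min\Big\{\frac12,\ \frac{8\log N(t)}{N(t)}\Big\}.\tag{1}$$

**Theorem 2.** *Let $\alpha_t=\eta/t^s$ with $\eta>0$ and $1/2\le s<1$. Let $\theta_t$ be given by (1), let $\beta_t$ satisfy (P1), and let $\epsilon>0$. There is a lower-bounded $f:\mathbb R^2\to\mathbb R$ with bounded and Lipschitz gradient such that Generic Adam with exact gradients, started at the origin, satisfies*

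$$\|\nabla f(x_t)\|\ge1\ \text{ for all }t,\qquad f(x_t)\to+\infty.$$

**Theorem 3.** *Let $\alpha_t=\eta/t^s$ with $0<s<1/2$, and assume (P1), (P2) and $\theta_t\to1$. Then $\liminf_T\mathcal R_T=0$. Moreover, on every instance satisfying (A1)–(A4), $\liminf_t\|\nabla f(x_t)\|=0$ almost surely.*

**Remark 4.** **(i)** Schedule (1) is non-decreasing, and $\delta_t\le8\log(t)/t$ for $t\ge3$. For $s=1/2$, the ratio in part 4 of (SC) is therefore $O(\log^{3/2}(T)/\sqrt T)$. Only part 3 fails.

**(ii)** The example also meets the parameter conditions and the bounded-gradient assumption of [8]. Hence their result does not extend to Generic Adam.

### 3.1 Specific Families of Parameters

**Corollary 5.** *Assume (P1)–(P3).*

1. *If $\alpha_t=\eta/t^s$ and $\theta_t=1-a/t^r$ for large $t$, then Generic Adam is convergent for all $0<s<1$ and $a,r>0$.*
2. *If $\theta_t=1-a/t$ for large $t$, then it is convergent if and only if $\alpha_t\log t\to0$.*
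3. *For $\alpha_t=\eta/\sqrt t$, there is a non-decreasing schedule $\theta_t\ge1-1/t$ for which it is not convergent.*

**Comparison between (NSC) and (SC).** The first item shows that the restriction $r\le2s$ in [1] is not needed for convergence. The second gives the exact range of learning rates for the second-moment schedules of AdaEMA and AdamNC. The third shows that convergence is not monotone in $\theta_t$: AdaGrad's schedule $1-1/t$ converges, but a pointwise larger one does not.

## 4. Increasing $\theta_t$ Case: Insights for Divergence

This section is informal. The proofs are in the supplementary material.

**From the (NSC) perspective.** Suppose one coordinate has seen only tiny gradients, so that its second moment $v$ is about $1/W_t$. An ordinary coordinate lowers $f$ by about $\alpha_t$ per iteration. Through curvature, steps of root-mean-square length $\sqrt{\alpha_t}$ in the first coordinate can undo this progress.

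Such steps are possible while $v\lesssim\alpha_t$, and each raises $\log v$ by about $\delta_t/\alpha_t$. They can therefore continue for about $\alpha_t\log(\alpha_tW_t)/\delta_t$ iterations. Condition (N2) says that this number is $o(t)$.

**From the Weighted AdaGrad perspective.** A large total weight lets the denominator become small. Small current weights then prevent it from recovering when the gradients grow. An abrupt increase of $\theta_t$ produces exactly this combination. In Theorem 2, each increase permits a short uphill burst that outweighs all the descent before the next increase.

## 5. Conclusions

For monotone second-moment schedules and regularly decaying learning rates, (NSC) is the weakest possible form of the condition of Zou et al. Part 4 of their condition is necessary. Part 3 can be weakened to (N2) and no further. The results concern Algorithm 1, where $\epsilon$ enters only through $v_0$. We do not characterize non-monotone $\theta_t$, learning rates outside (P3) such as $1/t$, or convergence restricted to dimensions one and two.

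---

# Supplementary Material

Section A contains the lemmas, and Section B proves the main results.

**Notations.** Let

$$\Delta_t=x_{t+1}-x_t,\qquad \eta_t=\frac{\alpha_t}{\sqrt{v_t}},\qquad \rho_t=\frac{|g_t|}{\sqrt{v_t}},\qquad \epsilon_0=\min\{\epsilon,1\}.$$

We omit the coordinate index when one coordinate is fixed. Positive constants $c,C$ may depend on the parameter sequences and on $\epsilon,d,F,L,G$. They do not depend on the time, the horizon or the particular instance.

We have $m_t=\sum_{i\le t}b_{t,i}g_i$ with $b_{t,i}=(1-\beta_i)\prod_{j=i+1}^t\beta_j$. These weights satisfy $b_{t,i}\le\beta^{t-i}$, $b_{t,t}\ge1-\beta$ and $\sum_ib_{t,i}\le1$. Consequently, in one coordinate,

$$1\le|g_t|\le4\ \text{ for all }t\quad\Longrightarrow\quad|\Delta_t|\le4\alpha_t/\sqrt{\epsilon_0}.\tag{2}$$

With $\Theta_{t,i}=\prod_{j=i+1}^t\theta_j$, we also have $v_t\ge\Theta_{t,i}v_i$.

Let $\phi(u)=\min\{u,u^2\}$ for $u\ge0$. It is increasing, and

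$$\phi(au)\le\max\{a,a^2\}\,\phi(u),\qquad u\min\{1,u'\}\le\phi(u)+\phi(u').\tag{3}$$

Finally, let $\Psi_R(u)=\int_{-\infty}^u\min\{1,(w+R+1)_+\}\,dw$. This function is non-negative. Its derivative is bounded, is 1-Lipschitz, and equals one on $[-R,\infty)$.

## A. Key Lemmas

**Lemma 6.**

(a) *For $n\le T$, $\alpha_n\le K(T/n)\alpha_T$. Moreover, $A_T\ge T\alpha_T\ge cT^{1/K}$.*

(b) *Let $a_t\ge0$ be non-increasing. If $\sum_{i\le t}u_i\le B+\sum_{i\le t}u_i'$ for all $t\le T$, then $\sum_{t\le T}a_tu_t\le a_1B+\sum_{t\le T}a_tu_t'$.*

*Proof.* We have $n\alpha_n\le A_T\le KT\alpha_T$. Also $A_T/A_{T-1}\ge1+\alpha_T/A_T\ge1+1/(KT)$, so $A_T\ge cT^{1/K}$. Together with (P3), this proves (a). Part (b) is summation by parts. ∎

**Lemma 7.** *In each coordinate, for every $\nu>0$,*

$$\mathbb E\sum_{t\le T}\delta_t\rho_t^2\le C\Big(1+\sum_{t\le T}\delta_t\Big),\tag{4}$$

$$\mathbb E\sum_{t\le T}\rho_t^2\le\frac{TG^2}{\nu}+\frac1{\delta_T}\log_+\frac{\nu W_T}{\epsilon}.\tag{5}$$

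*Proof.* As in [1], $\delta_t\rho_t^2=1-V_{t-1}/V_t\le\log(V_t/V_{t-1})$. We have $\mathbb Ev_T\le\epsilon+G^2$ and $\log W_T\le\sum_{t\le T}\delta_t/\theta_1$. Summing and applying Jensen's inequality gives (4).

For (5), the times with $v_t\ge\nu$ contribute at most $TG^2/\nu$ in expectation. If there are other times up to $T$, let $t^*$ be the last one. Then

$$\delta_T\sum_{t\le t^*}\rho_t^2\le\log(V_{t^*}/\epsilon)\le\log(\nu W_T/\epsilon).\qquad∎$$

Define

$$\mathcal E_T=\sup\ \mathbb E\sum_{t\le T}\sum_{k\le d}\phi(\alpha_t\rho_{t,k}),$$

with the supremum over the same instances as in $\mathcal R_T$. The next lemma uses a predictable surrogate for the learning rate, as in [13, 1], and telescopes its variation, as in [14]. We cap the surrogate so that part 3 of (SC) is not needed.

**Lemma 8.** *Assume $\theta_t\to1$. For $\omega\in(0,1)$, let*

$$B_T=\log(eT)+\omega A_T+\frac1\omega\Big(1+\sum_{t\le T}\alpha_t\delta_t\Big)+\mathcal E_T.$$

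*Then $\mathcal R_T^2\le CB_T/A_T$, with $C$ independent of $\omega$. In particular, $\mathcal R_T\to0$ along any sequence of horizons tending to infinity on which $\mathcal E_T/A_T\to0$.*

*Proof.* Fix $\gamma\in(\beta,1)$. Since $\beta/\theta_j\le\gamma$ for all but finitely many $j$,

$$b_{t,i}\Theta_{t,i}^{-1}\le C\gamma^{t-i}.\tag{6}$$

We will also use the fact that, for non-negative $e_j$,

$$\sum_{i\le t\le T}\gamma^{t-i}\sum_{j=i}^te_j\le(1-\gamma)^{-2}\sum_{j\le T}e_j.\tag{7}$$

*Step 1: the descent inequality.* Put $u_i=\alpha_i\max_k\rho_{i,k}$. By (6), $b_{t,i}\|\eta_tg_i\|\le C\gamma^{t-i}u_i$. Hence $\|\Delta_t\|\le C\max_{i\le t}\gamma^{(t-i)/2}u_i$, and (3) gives

$$\sum_{t\le T}\phi(\|\Delta_t\|)\le C\sum_{t\le T}\phi(u_t).$$

By (A2) and (A4), $\|\nabla f(x)-\nabla f(x')\|\le C\min\{1,\|x-x'\|\}$. Therefore

$$f(x_{t+1})-f(x_t)\le-\sum_{i\le t}b_{t,i}\langle\nabla f(x_t),\eta_tg_i\rangle+C\phi(\|\Delta_t\|).$$

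Replacing $\nabla f(x_t)$ by $\nabla f(x_i)$ in the $i$-th summand costs at most

$$C\gamma^{t-i}\sum_{j=i}^{t-1}u_i\min\{1,\|\Delta_j\|\}\le C\gamma^{t-i}\sum_{j=i}^{t-1}\big(\phi(u_i)+\phi(\|\Delta_j\|)\big).$$

Summing over $t$ and using (7) and (A1), we obtain

$$\sum_{i\le t\le T}b_{t,i}\,\mathbb E\langle\nabla f(x_i),\eta_tg_i\rangle\le F+C\mathcal E_T.\tag{8}$$

*Step 2: a capped learning rate.* Fix a coordinate, and set $\alpha_0=\alpha_1$ and $\delta_0=\delta_1$. Define

$$\kappa_t=\min\{1,\omega\alpha_t/\delta_t\},\qquad P_t=\min\{\kappa_t,\eta_t\},\qquad r_t=\delta_t\kappa_t+(\kappa_t-\kappa_{t-1})_+.$$

Since $\theta_t\eta_t\le\eta_{t-1}$, we have $\theta_tP_t\le P_{t-1}+(\kappa_t-\kappa_{t-1})_+$. Thus $P_t-P_{t-1}\le r_t$, where $r_t$ is deterministic.

Since $\delta_t$ is non-increasing, $\kappa_t\ge\kappa_{t-1}\alpha_t/\alpha_{t-1}$. Hence $(\kappa_{t-1}-\kappa_t)_+\le\log(\alpha_{t-1}/\alpha_t)$. Both $\kappa_t$ and $P_t$ lie in $[0,1]$, so Lemma 6(a) gives

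$$\sum_{t\le T}r_t\le\omega A_T+1+\log(KT),\qquad \sum_{t\le T}|P_t-P_{t-1}|\le1+2\sum_{t\le T}r_t.\tag{9}$$

*Step 3: one summand of (8).* Fix $i\le t$. Let $p$ be the chosen coordinate of $\nabla f(x_i)$, and put $g=g_i$, $P=P_{i-1}$, $r=\sum_{j=i}^tr_j$ and $U=\eta_t|g|$. Writing $\eta_t=P+(P_t-P)+(\eta_t-P_t)$ gives

$$pg\eta_t\ge pgP-|pg|(P-P_t)_+-|pg|\,r-|p|\,U\,\mathbf 1\{\eta_t>\kappa_t\}.$$

Both $p$ and $P$ are known before $g$ is drawn. The first term therefore has expectation $\mathbb E[p^2P]$. For the second, Young's inequality and $(P-P_t)_+\le P$ give

$$\mathbb E\big[|pg|(P-P_t)_+\big]\le\mathbb E\frac{p^2g^2P}{4G^2}+G^2\,\mathbb E(P-P_t)_+\le\frac14\mathbb E[p^2P]+G^2\sum_{j=i}^t\mathbb E|P_j-P_{j-1}|.$$

For the third, $\mathbb E|pg|\,r\le G^2r$.

On the event in the fourth term, $\kappa_t=P_t\le P+r$. If $U>1$, then $|p|U\le G\phi(U)$. If $U\le1$, then

$$|p|U\le\frac{p^2\kappa_t}4+\frac{U^2}{\kappa_t}\le\frac{p^2P}4+G^2r+\phi(U)+\frac{\delta_tU^2}{\omega\alpha_t}.$$

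Monotonicity of $\alpha_t$ and $\delta_t$ gives

$$\phi(U)\le\Theta_{t,i}^{-1}\phi(\alpha_i\rho_i),\qquad \delta_tU^2/\alpha_t\le\Theta_{t,i}^{-1}\alpha_i\delta_i\rho_i^2.$$

Altogether,

$$\mathbb E[pg\eta_t]\ge\frac12\mathbb E[p^2P]-C\sum_{j=i}^t\big(r_j+\mathbb E|P_j-P_{j-1}|\big)-\frac{C}{\Theta_{t,i}}\,\mathbb E\Big[\phi(\alpha_i\rho_i)+\frac{\alpha_i\delta_i\rho_i^2}\omega\Big].$$

*Step 4: summation.* By (4) and Lemma 6(b),

$$\mathbb E\sum_{i\le T}\alpha_i\delta_i\rho_i^2\le C\Big(1+\sum_{i\le T}\alpha_i\delta_i\Big).$$

Insert Step 3 into (8), and bound the error terms using (6), (7) and (9). Among the non-negative terms $\mathbb E[p^2P]$, keep those with $i=t$. For every coordinate $k$, this yields

$$\sum_{t\le T}\mathbb E\big[P_{t-1,k}\,\partial_kf(x_t)^2\big]\le CB_T.$$

Moreover, $1/P_t\le1+\delta_t/(\omega\alpha_t)+\sqrt{v_t}/\alpha_t$, so

$$\sum_{t\le T}\alpha_t^2\,\mathbb E[1/P_{t-1,k}]\le C(A_T+B_T).$$

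By Cauchy–Schwarz and (P3),

$$\Big(\frac{A_T}K\,\mathbb E|\partial_kf(x_\tau)|\Big)^2\le\Big(\sum_{t\le T}\alpha_t\,\mathbb E|\partial_kf(x_t)|\Big)^2\le CB_T(A_T+B_T).$$

This proves the bound when $B_T\le A_T$. Otherwise it follows from $\mathcal R_T\le G$.

For the last assertion, $\log T$ and $\sum_{t\le T}\alpha_t\delta_t$ are both $o(A_T)$. Let $T\to\infty$ and then $\omega\to0$. ∎

The next lemma builds a function around a prescribed trajectory. Interpolation was used for this purpose by Toint [6].

**Lemma 9.** *Let $h_t>0$ be a finite or infinite sequence. Feed $g_t=-h_t$ to one coordinate of Algorithm 1, and denote the iterates by $y_t$, with $y_1=0$. Then*

$$\Delta_t=y_{t+1}-y_t\ge(1-\beta)\alpha_th_t/\sqrt{v_t}.\tag{10}$$

*Suppose that $\sum_th_t^2\le B$, that $|h_{t+1}-h_t|\le B\Delta_t$, and that numbers $D_t$ satisfy $0\le D_t\le B\phi(\Delta_t)$. Then there are $H,\Phi:\mathbb R\to\mathbb R$ with*

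$$|H|\le1,\qquad H'(y_t)=-h_t,\qquad\Phi'(y_t)=0,\qquad\Phi(y_t)=\sum_{j<t}D_j.$$

*Their derivatives are bounded and Lipschitz, with constants depending only on $B$.*

*Proof.* All gradients have the same sign, which gives (10). Set $H(0)=0$ and

$$H'(y)=-\sup_t\,(h_t-B|y-y_t|)_+.$$

This function is $B$-Lipschitz and bounded by $\sqrt B$, and $\int|H'|\le\sum_th_t^2/B\le1$. Since $|h_j-h_t|\le B|y_j-y_t|$, we have $H'(y_t)=-h_t$.

On $[y_t,y_{t+1}]$, the function $\min\{1,\,y-y_t,\,y_{t+1}-y\}$ has integral at least $\phi(\Delta_t)/4$. Let $\Phi'$ be the multiple of it whose integral is $D_t$. The multiplier is at most $4B$. Set $\Phi'=0$ elsewhere and $\Phi(0)=0$. ∎

The last lemma is the main step in the necessity of (N2). It produces a function $\Phi$ whose value keeps changing along the trajectory although its gradient vanishes at every iterate.

**Lemma 10.** *Suppose that (N1) holds and (N2) fails. There is an integer $J$ such that the following holds for infinitely many $n$, with $\ell=J\lceil1/\alpha_n\rceil$. There are functions $H,\Phi$ on $\mathbb R$ or $\mathbb R^2$, and finitely valued random vectors $g_1,\dots,g_{2n}$, whose Generic Adam iterates $y_t$ satisfy:*

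(a) *$H$ is bounded, and $\nabla H,\nabla\Phi$ are bounded and Lipschitz, uniformly in $n$;*

(b) *$\nabla\Phi(y_t)=0$, $\mathbb E_tg_t=\nabla H(y_t)$ and $\mathbb E_t\|g_t\|^2\le C$ for $t\le2n$;*

(c) *$\mathbb E\,|\sin(\Phi(y_{t+\ell})-\Phi(y_t))|\ge1/4$ for $n<t\le2n-\ell$.*

*Proof.* Write $\alpha=\alpha_n$ and $\delta=\delta_n$. Since (N2) fails, there are $\lambda,q>0$ and infinitely many $n$ with

$$\log(\lambda\alpha W_n)\ge qn\delta/\alpha.\tag{11}$$

By Lemma 6, $n\alpha\ge cn^{1/K}$. For $n<t\le2n$ we have $\alpha/(2K)\le\alpha_t\le\alpha$ and $\delta_t\le\delta$. After passing to a subsequence, $\alpha^2/\delta$ either is bounded or tends to infinity. In both cases we take $n$ large.

**Case 1: $\alpha^2/\delta$ is bounded.** Then $\alpha\to0$, and (11) gives

$$n\log(1/\theta_1)\ge\log W_n\ge qn\delta/\alpha\ge cn^{1/K}.\tag{12}$$

In particular, $\delta/\alpha$ is bounded. In one dimension, feed $g_t=-h_t$, where

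$$h_t^2=\frac\epsilon{W_n}\quad(t\le n),\qquad h_t^2=\frac{q\,v_{t-1}}{2\alpha}\quad(n<t\le2n).$$

Then $v_n\le2\epsilon/W_n$. For $n\le t\le2n$,

$$v_t\le v_n\exp\big(qn\delta/(2\alpha)\big)\le2\epsilon W_n^{-1/2}.$$

By (12) and $\alpha\ge c/n$, the quantity $\max_th_t$ decays faster than every power of $n$. Hence $h_t\le\alpha$ and $\sum_th_t^2\le1$.

By (10), $\Delta_n\ge c\alpha$. For $t>n$,

$$\frac{h_t^2}{v_t}\ge\frac{q/(2\alpha)}{1+q\delta/(2\alpha)}\ge\frac c\alpha,$$

so $\Delta_t\ge c\sqrt\alpha$. Since $h_t$ is constant up to time $n$, it follows that $|h_{t+1}-h_t|\le C\Delta_t$ for all $t<2n$.

Take $J=1$. Let $D_t=0$ for $t\le n$, and let $D_t=\pi/(2\ell)\le C\phi(\Delta_t)$ for $t>n$. Lemma 9 gives (a) and (b). It also gives $\Phi(y_{t+\ell})-\Phi(y_t)=\pi/2$ for $n<t\le2n-\ell$, which proves (c).

**Case 2: $\alpha^2/\delta\to\infty$.** We work in $\mathbb R^2$ with $H=0$, and use rare mean-zero kicks to move between lattice points. Set

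$$\bar\beta=\frac{1+\beta}2,\qquad\varrho=\frac{1-\bar\beta}3,\qquad\sigma=\frac{(1-\beta)\sqrt q}{10K},$$

and choose $J$ with $2\bar\beta^J\le\varrho$. Start at the origin and feed $g_t=0$ for $t\le n$. Then $y_{n+1}=m_n=0$, and both coordinates of $v_n$ equal $\epsilon/W_n$.

*Targets.* For $t>n$, let $k_t=\alpha_t\beta_t/(\alpha_{t-1}\sqrt{\theta_t})$. By (N1), $k_t\le\bar\beta$ for large $n$. Define $\Gamma_{2n}=1$ and $\Gamma_{t-1}=1+k_t\Gamma_t$, so that $1\le\Gamma_t\le1/(1-\bar\beta)$. We maintain a target $Y_t\in\sigma\mathbb Z^2$, with $Y_n=0$, such that

$$\Gamma_t\eta_tm_t=y_t-Y_t.\tag{13}$$

This identity implies

$$y_{t+1}-Y_t=(1-1/\Gamma_t)(y_t-Y_t),\qquad0\le1-1/\Gamma_t\le\bar\beta.\tag{14}$$

Suppose (13) holds at time $t-1$. In one coordinate, its left side at time $t$, as a function of the new gradient, is

$$\psi(g)=\Gamma_t\alpha_t\frac{\beta_tm_{t-1}+(1-\beta_t)g}{\sqrt{\theta_tv_{t-1}+\delta_tg^2}}.$$

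We have $\psi(0)=(\Gamma_{t-1}-1)\eta_{t-1}m_{t-1}=y_t-Y_{t-1}$. Thus a zero gradient preserves (13) with the same target.

*Kicks.* Suppose $|\psi(0)|\le\sigma$, and put

$$M=\frac{5\sigma\sqrt{v_{t-1}}}{(1-\beta)\alpha_t}.$$

Then $M^2\le qv_{t-1}/\alpha^2$, so $\delta_tM^2\le v_{t-1}$ for large $n$. It follows that

$$\pm\psi(\pm M)\ge5\sigma/\sqrt2-\sigma>2\sigma.$$

By continuity there are $g^+\in(0,M)$ and $g^-\in(-M,0)$ with $\psi(g^\pm)=\psi(0)\pm\sigma$. A *kick* draws one of these two values, with the probabilities that make the mean zero. It preserves (13) and moves this coordinate of the target by $\mp\sigma$.

Call $\sigma(i,j)$ even or odd according to the parity of $i+j$. At each time $t\in(n,2n]$ divisible by $J$, toss an independent coin with success probability $p=1/(2\lceil1/\alpha\rceil)$. On success, make a kick, unless $\lfloor n\alpha\rfloor$ kicks have already been made. Kick the first coordinate if $Y_{t-1}$ is even, and the second if it is odd. All other gradients are zero.

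At every kick time, $\|y_t-Y_{t-1}\|\le\varrho\sigma$. This holds at the first kick. After a kick, the distance to the new target is at most $2\sigma$, and (14) shrinks it by a factor of at most $\bar\beta^J$ before the next one. So the claim follows by induction, and the kicks are well defined.

*Second moments.* A kick multiplies one coordinate of $v$ by at most $1+q\delta/\alpha^2$, and zero gradients decrease $v$. By (11), in each coordinate,

$$v_t\le\frac\epsilon{W_n}\exp(qn\delta/\alpha)\le\epsilon\lambda\alpha\qquad(n\le t\le2n).$$

Hence $\mathbb E_tg_t=0$ and $\mathbb E_t\|g_t\|^2\le pM^2\le q\epsilon\lambda$.

*The function $\Phi$.* Let $S_1$ be the union of the horizontal segments of half-length $\bar\beta\sigma$ centered at odd points. Let $S_0$ be the union of the vertical segments of the same half-length centered at even points. An odd point and an even point differ by at least $\sigma$ in some coordinate, so

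$$\operatorname{dist}(S_0,S_1)\ge(1-\bar\beta)\sigma=3\varrho\sigma.$$

Let $\Phi$ be a mollification, at radius $\varrho\sigma/4$, of $\frac\pi2\mathbf 1\{\operatorname{dist}(y,S_1)<3\varrho\sigma/2\}$. It is smooth, periodic and independent of $n$, which gives (a). Within distance $\varrho\sigma$ of $S_e$, for $e\in\{0,1\}$, it equals $e\pi/2$ and has zero gradient.

Consider a kick at time $t$. By (14), every later iterate up to and including the next kick time lies within $\varrho\sigma$ of $Y_t+a(Y_{t-1}-Y_t)$ for some $a\in[0,\bar\beta]$. Odd targets are approached horizontally and even targets vertically. Before the first kick, the iterate is $0\in S_0$. Thus $\nabla\Phi$ vanishes at all iterates, which completes (b). Moreover, for $j>n$, $\Phi(y_j)$ equals $\pi/2$ times the parity of $Y_{j-1}$.

*Parity changes.* The interval $[t,t+\ell-1]$ contains exactly $1/(2p)$ coin tosses. The number of successes among them is odd with probability

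$$\tfrac12\big(1-(1-2p)^{1/(2p)}\big)\ge\tfrac12(1-e^{-1})>0.3.$$

The total number of successes has mean and variance at most $n\alpha/2$. Since $n\alpha\to\infty$, Chebyshev's inequality shows that the limit on kicks is reached with probability $o(1)$. This proves (c). ∎

## B. Proofs of the Main Results

### B.1 Proof of Theorem 1

**Sufficiency.** Apply (5) with $\nu=\lambda\epsilon\alpha_T$. By (N2), uniformly over instances and coordinates,

$$\frac{\alpha_T}T\,\mathbb E\sum_{t\le T}\rho_t^2\le\frac{G^2}{\lambda\epsilon}+o(1).$$

Since $\lambda$ is arbitrary, $\mathbb E\sum_{t\le T}\rho_t^2=o(T/\alpha_T)$ uniformly. Cauchy–Schwarz and (P3) give

$$\sum_{t\le T}\frac1{\alpha_t}\ge\frac{T^2}{A_T}\ge\frac T{K\alpha_T}.$$

Hence for every $\omega>0$ there is $C_\omega$ such that

$$\mathbb E\sum_{i\le t}\rho_i^2\le C_\omega+\omega\sum_{i\le t}\frac1{\alpha_i}\qquad\text{for all }t.$$

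Apply Lemma 6(b) with $a_t=\alpha_t^2$, and use $\phi(u)\le u^2$. This gives $\mathcal E_T\le d(\alpha_1^2C_\omega+\omega A_T)$. Thus $\mathcal E_T=o(A_T)$, and Lemma 8 gives $\mathcal R_T\to0$.

**Necessity of (N1).** We adapt the example of Reddi et al. [4] to varying parameters and an unconstrained domain. Suppose $\theta_t\le\theta<1$ for all $t$. In one dimension, start at $x_1=0$ and feed i.i.d. values

$$\xi_t=\begin{cases}2/p&\text{with probability }p\le1/2,\\-1&\text{otherwise.}\end{cases}$$

Their mean is $1+p$. Expanding the momentum, write $x_{T+1}=X_T^+-X_T^-$. Here $X_T^+\ge0$ collects the contributions of the negative samples, and $X_T^-\ge0$ those of the positive samples.

For bounded i.i.d. $Z_t$, we have $A_T^{-1}\sum_{t\le T}\alpha_tZ_t\to\mathbb EZ_1$ almost surely. This follows from Kolmogorov's criterion, since $A_t\to\infty$ and $\alpha_t/A_t\le1/t$.

We have $v_{i+j}\ge\max\{\epsilon_0,(1-\theta)\theta_1^j\xi_i^2\}$. Therefore a positive sample at time $i$ contributes at most $\alpha_ih(p)$ to $X_T^-$, where

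$$h(p)=\sum_{j\ge0}\beta^j\min\Big\{\frac2{p\sqrt{\epsilon_0}},\ \frac1{\sqrt{(1-\theta)\theta_1^j}}\Big\}.$$

Thus $\limsup X_T^-/A_T\le p\,h(p)$. By dominated convergence, $p\,h(p)\to0$ as $p\to0$.

Next, $\sqrt{v_t}\le\theta^{t/2}\sqrt\epsilon+\sum_{i\le t}\theta^{(t-i)/2}|\xi_i|$ and $\mathbb E|\xi_i|\le3$. Hence

$$\limsup_T\frac1{A_T}\sum_{t\le T}\alpha_t\sqrt{v_t}\le\frac3{1-\sqrt\theta}.$$

By Cauchy–Schwarz,

$$X_T^+\ge(1-\beta)\sum_{t\le T}\frac{\alpha_t\mathbf 1\{\xi_t<0\}}{\sqrt{v_t}}\ge(1-\beta)\frac{\big(\sum_{t\le T}\alpha_t\mathbf 1\{\xi_t<0\}\big)^2}{\sum_{t\le T}\alpha_t\sqrt{v_t}}.$$

It follows that $\liminf X_T^+/A_T\ge(1-\beta)(1-\sqrt\theta)/12$. For small $p$, therefore, $x_t\to+\infty$ almost surely.

Choose $R$ so that $\inf_tx_t\ge-R$ with probability at least $1/2$. Take $f=(1+p)\Psi_R$ and $g(x,\xi)=\Psi_R'(x)\xi$. On that event the actual run coincides with the one above. Hence $\mathcal R_T\ge1/2$ for all $T$.

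**Necessity of (N2).** We may assume (N1). Take $n$, $H$, $\Phi$ and the gradient process from Lemma 10. Add a coordinate $z$ and define

$$f(y,z)=H(y)+\sin\big(\mu z+\Phi(y)\big),\qquad0<\mu\le1.$$

Since $\nabla_yf(y_t,z)=\nabla H(y_t)$ for every $z$, the process of Lemma 10 is unbiased for the $y$-coordinates. For the $z$-coordinate, return $\partial_zf(x_t)\pm\zeta$, with an independent fair sign and $\zeta\in[2,3]$. Assumptions (A1)–(A4) hold with constants independent of $n$.

By (2), for $n<t\le2n-\ell$,

$$|z_{t+\ell}-z_t|\le4J(1+\alpha_1)/\sqrt{\epsilon_0}.$$

Choose $\mu$, independently of $n$, so that $\mu$ times this bound is at most $1/8$. The inequality $|\cos a|+|\cos b|\ge|\sin(a-b)|$ and Lemma 10(c) give

$$\mathbb E|\partial_zf(x_t)|+\mathbb E|\partial_zf(x_{t+\ell})|\ge\mu\Big(\frac14-\frac18\Big)=\frac\mu8.$$

For large $n$ we have $\ell\le n/2$. Summing over $t$ gives $\mathcal R_{2n}\ge\mu/64$. Each example uses at most three coordinates, and unused coordinates may be added.

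It remains to remove the dependence of this oracle on the history. The histories up to time $2n$ form a finite tree. We may choose $\zeta$ separately for each node and each outcome of the $y$-gradient. The two resulting values of $z_{t+1}$ are real-analytic functions of $\zeta\in\mathbb R$. They are non-constant and distinct, as their limits at $\pm\infty$ show.

Proceeding through the tree, all but finitely many choices of $\zeta\in[2,3]$ therefore give two distinct values of $z$ not used before. The current point then determines the node. Let the oracle return the exact gradient at every other point. Its law now depends only on $x$, so it has the form $g(x,\xi)$ with $\xi$ uniform on $[0,1]$. ∎

### B.2 Proof of Theorem 2

Let $N_k=2^{2^k}$, so that $N_{k+1}=N_k^2$. Call $(N_k,2N_k]$ the $k$-th *burst*. Feed the first coordinate $y$ the gradients $-h_t$, where

$$h_t^2=a_tv_{t-1},\qquad a_t=\begin{cases}N_k/8&\text{in the }k\text{-th burst},\\1/4&\text{otherwise.}\end{cases}$$

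Then $v_t/v_{t-1}=1+\delta_t(a_t-1)\le\exp(\delta_t(a_t-1))$.

For $k\ge2$ and $N_k<t\le N_{k+1}$, we have $\delta_t=16\log(N_k)/N_k^2$. The burst raises $\log v$ by at most $2\log N_k$. The remaining $N_k^2-2N_k$ iterations lower it by at least

$$12(1-2/N_k)\log N_k\ge10\log N_k.$$

Thus $v_{N_{k+1}}\le N_k^{-8}v_{N_k}$, which gives $v_{N_k}\le CN_k^{-8}$. For $N_k<t\le N_{k+1}$, it follows that

$$v_{t-1}\le CN_k^{-6},\qquad h_t^2\le CN_k^{-5}\le Ct^{-5/2}.$$

At all times $a_t\ge1/4$ and $\delta_ta_t\le1$, so $v_t\le2v_{t-1}$. By (10),

$$\Delta_t\ge(1-\beta)\alpha_t\sqrt{a_t/2}.$$

Hence $|h_{t+1}-h_t|\le Ct^{-5/4}\le C\Delta_t$ and $\sum_th_t^2<\infty$. In the $k$-th burst, $\Delta_t\ge cN_k^{1/2-s}$. Since $s\ge1/2$, this implies $\phi(\Delta_t)\ge cN_k^{1-2s}$.

Let $Q$ be a constant to be chosen. Apply Lemma 9 with $D_t=QN_k^{1-2s}$ in the $k$-th burst and $D_t=0$ otherwise. For $2N_k<t\le2N_{k+1}$, the $k$-th burst is complete, so

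$$\Phi(y_t)\ge QN_k^{2-2s}=QN_{k+1}^{1-s}\ge Q(t/2)^{1-s}.$$

This covers every $t>4$.

Feed the second coordinate $z$ the constant gradient $1$. By (2), $|z_t|\le Ct^{1-s}$, with $C$ independent of $Q$. For large $Q$ we therefore have $z_t+\Phi(y_t)\to+\infty$. Choose $R$ with $z_t+\Phi(y_t)\ge-R$ for all $t$, and set

$$f(y,z)=H(y)+\Psi_R\big(z+\Phi(y)\big).$$

This function is at least $-1$, and its gradient is bounded and Lipschitz. Since $\Phi'(y_t)=0$,

$$\nabla f(y_t,z_t)=(-h_t,1).$$

By induction, $(y_t,z_t)$ is exactly the trajectory of Generic Adam on $f$. Its gradient norm is always at least one, and $f(y_t,z_t)\to+\infty$. ∎

### B.3 Proof of Theorem 3

If $\sum_t\delta_t<\infty$, then $W_t$ is bounded and $\alpha_tW_t\to0$. So (N2) holds, and Theorem 1 gives $\mathcal R_T\to0$.

Otherwise, let $\Lambda_T=1+\sum_{t\le T}\delta_t$. The series $\sum_T\delta_T/\Lambda_T$ diverges, because its terms are comparable to $\log(\Lambda_T/\Lambda_{T-1})$. The series $\sum_{T\ge2}1/(T\log^2T)$ converges. Hence $\Lambda_T/\delta_T\le T\log^2T$ for infinitely many $T$. For these $T$, (4) and the monotonicity of $\delta_t$ give

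$$\mathbb E\sum_{t\le T}\rho_t^2\le CT\log^2T.$$

Since $s<1/2$, we can choose $1<p<2/(1+2s)$. Then $2ps/(2-p)<1$. Using $\phi(u)\le u^p$ and Hölder's inequality,

$$\mathcal E_T\le C\Big(\sum_{t\le T}\alpha_t^{2p/(2-p)}\Big)^{1-p/2}\big(T\log^2T\big)^{p/2}\le CT^{1-ps}\log^pT=o(A_T).$$

By Lemma 8, $\mathcal R_T\to0$ along these horizons.

In both cases, Fatou's lemma gives $\liminf_TT^{-1}\sum_{t\le T}\|\nabla f(x_t)\|=0$ almost surely on each instance. This forces $\liminf_t\|\nabla f(x_t)\|=0$. ∎

### B.4 Proof of Corollary 5

Condition (N1) holds in all three cases, so we check (N2).

1. For $r>1$, $W_t$ is bounded, so the numerator in (N2) is eventually zero. For $r\le1$, $\log W_t=O(t\delta_t\log t)$, so the ratio is $O(t^{-s}\log t)$.

2. Here $W_t\asymp t^a$ and $t\delta_t=a$ for large $t$. The ratio is therefore $O(\alpha_t\log t)$. Conversely, suppose $\alpha_t\ge c/\log t$ infinitely often. At those times $\log(\alpha_tW_t)\ge(a/2)\log t$ eventually, so (N2) fails.

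3. Let $\delta_t=n_k^{-2}$ on $[n_k,n_k^2)$ and $\delta_t=1/(t+1)$ elsewhere, where $n_{k+1}>n_k^2$. This sequence is non-increasing and at most $1/t$. After each of these intervals, $W_t$ is a constant multiple of $t+1$ until the next one begins. We may therefore choose the $n_k$ recursively so that $W_{n_k}\ge n_k^{3/4}$. At $t=n_k$ and $\lambda=1$, the ratio in (N2) is at least $\eta\sqrt{n_k}\,\log_+(\eta n_k^{1/4})$, which tends to infinity. ∎
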